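# Doubly Coprime Factorizations of Polylogarithmic Degree for Multidimensional Plants of Fixed Size and Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix the numbers of variables, inputs and outputs of a real rational multidimensional plant, and a bound on its degree. Suppose that its reduced minors have no common zero in the open polydisc of radius $1+\varepsilon$, where $0<\varepsilon\le1/2$. We prove that the plant has a doubly coprime factorization over the structurally stable rational functions, of degree at most $C\log^{\kappa}(1/\varepsilon)$. The constants $C,\kappa$ depend only on the fixed data. An example in three variables shows that growth of order at least $\log(1/\varepsilon)$ can be necessary.

## 1 Introduction

This paper concerns the factorization approach to multidimensional systems with structural stability. The stable transfer functions form the ring $\mathcal A$ of real rational functions of $d$ variables without poles in the closed unit polydisc. A doubly coprime factorization of an $n\times m$ plant over $\mathcal A$ yields the Youla–Kučera parameterization of its stabilizing controllers, with $mn$ parameters [23].

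Guiver and Bose [10] treated $d=2$. Sule [22] and Lin [14] characterized stabilizability for all $d$, and Lin asked whether every stabilizable plant has a doubly coprime factorization. Mori [16] bypassed this question with a parameterization that uses $(m+n)^2$ parameters. With implementation in mind, he asked how small a parameterization can be.

Quadrat [18] later observed that Lin's question has a positive answer, because finitely generated projective $\mathcal A$-modules are free. This is a theorem of Deligne (see [12]) and of Byrnes, Spong and Tarn [6]. Thus $mn$ parameters suffice. The proof is by analytic approximation, however, and does not say how complicated the factors must be.

For polynomial rings, the Quillen–Suslin theorem has effective versions [8]. We know of no published degree bound for its analogue over $\mathcal A$ in general dimension. The weaker problem of finding one stable polynomial in an ideal is the subject of the polydisc Nullstellensatz [5], and an algorithm for zero-dimensional ideals is given in [4].

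We will prove such a bound. **For fixed $d,m,n$ and fixed plant degree, every stabilizable plant has a doubly coprime factorization whose degree is polylogarithmic in the inverse of its stabilizability margin** (Corollary 5.4). The coefficients of the plant enter only through that margin. For integer coefficients, the degree is polynomial in their bit length. Hence the parameterization with $mn$ parameters can always be written with coefficients of these degrees.

The proof runs as follows. As in [16], we start from factorizations over rings of fractions and a partition of unity. We use them to transport a basis of the graph of $P(tz)$ from $t=0$ to $t=1$. In Quillen's patching argument [19], the partition of unity may be arbitrarily large, because $t$ may take any value. Here $t$ must stay in a disc. The main work is therefore to construct a rational partition of unity whose degree and supremum norm are both polylogarithmic.

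Section 2 contains the preliminaries. We obtain the local factorizations in §3 and the partition of unity in §4. Section 5 proves the main theorem, and §6 gives the example.

## 2 Preliminaries

### 2.1 Notations

**Polynomials.** The degree of a rational matrix is the largest total degree of a reduced numerator or denominator of its entries. For a polynomial $f$, we write $Z(f)$ for its complex zero set, $\|f\|$ for its largest coefficient modulus, and $\bar f$ for the polynomial with conjugate coefficients. It is *normalized* if $\|f\|=1$.

**Domains.** The open unit disc and upper half-plane are $\mathbb D$ and $\mathbb H$. Products and quotients of vectors are taken componentwise.

**Constants.** We fix $d,m,n$ and a degree bound $\delta$. The symbols $C$, $c$ and $O(1)$ denote positive constants depending only on these data. Where such constants occur in a hypothesis, those in the conclusion may depend on them. Put
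$$R=100/\varepsilon,\qquad L=\lceil\log R\rceil .$$
By decreasing $\varepsilon$, we may assume that $L$ is sufficiently large. A quantity is *negligible* if its modulus is at most $R^{O(1)}e^{-cL^2}$.

**Oscillation.** Consider the condition
$$|v(x)-v(x')|\le\rho\max(\theta,|v(x')|)\quad\text{for all }x,x'.$$
We call $v$ *$\rho$-constant* if it holds with $\theta=0$, and *$\rho$-steady* if it holds with $\theta=1$. A $\rho$-constant function is either zero-free or identically zero.

**Lemma 2.1.** *Let $f\ne0$ be a polynomial of degree $O(1)$.*

1. $|f(x)|\ge c\|f\|\bigl(\min(1,\operatorname{dist}(x,Z(f)))/(1+|x|)\bigr)^{\deg f}$.
2. *If $\operatorname{dist}(x,Z(f))\ge t>0$, then $|\partial^\alpha f(x)|\le Ct^{-|\alpha|}|f(x)|$.*
3. *Suppose that the coefficients of a monic polynomial of degree $\nu=O(1)$ are $\rho$-constant ($\rho$-steady) on a connected space, with $\rho\le c$. Then every continuous root is $C\rho^{1/\nu}$-constant ($C\rho^{1/\nu}$-steady).*

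*Proof.* If $f$ has no zero within distance $t$ of $x$, factoring it on lines gives
$$|f(x')|\le|f(x)|(1+|x'-x|/t)^{\deg f}.$$
Cauchy's inequalities yield (1) and (2).

For (3), let $f_0,f_1$ be two members of the family, let $f_1(T)=0$, and put $t=\max(\theta,|T|)$. If $t=0$, then $f_0(0)=0$. Otherwise $|f_0(T)|\le C\rho\|f_0(t\,\cdot)\|$, so by (1), $f_0$ has a root within $C\rho^{1/\nu}t$ of $T$. A continuous root therefore stays in one connected component of a union of $\nu$ correspondingly small discs about the roots of $f_0$. ∎

### 2.2 Feedback Stabilization Problem

A plant $P\in\mathbb R(z_1,\dots,z_d)^{n\times m}$ is *stabilized* by $K$ if $\begin{bmatrix}I&P\\-K&I\end{bmatrix}$ has an inverse with entries in $\mathcal A$. It is *causal* if it has no pole at $0$.

The *reduced minors* of $P$ are the maximal minors of $\begin{bmatrix}P\\I\end{bmatrix}$, scaled to be polynomials without a common factor. The plant is stabilizable exactly when their common zero set $W(P)$ misses $\overline{\mathbb D}^d$ [14, 22]. We say that $P$ has *margin at least $\varepsilon$* if $W(P)$ misses $(1+\varepsilon)\mathbb D^d$ (cf. [24]).

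A *doubly coprime factorization* is an identity over $\mathcal A$,
$$\begin{bmatrix}\widetilde Y&\widetilde X\\ \widetilde D&-\widetilde N\end{bmatrix}\begin{bmatrix}N&X\\ D&-Y\end{bmatrix}=I,\qquad P=ND^{-1}=\widetilde D^{-1}\widetilde N. \tag{1}$$
Given (1), the stabilizing controllers are exactly [16, 23]
$$(Y+DS)(X-NS)^{-1},\qquad S\in\mathcal A^{m\times n},\quad\det(X-NS)\ne0. \tag{2}$$

### 2.3 Previous Results

We use the following published theorems.

* **Lindel [15].** If $A$ is a regular finitely generated algebra over a field, then every finitely generated projective $A[t]$-module is extended from $A$.
* **Hörmander [11, Theorem 4.4.2].** On a pseudoconvex domain, let $\varphi$ be plurisubharmonic and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\varphi}<\infty$. Then $\bar\partial u=g$ has a solution with $\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}$.
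* **Skoda [21].** Let $f$ and $g=(g_1,\dots,g_k)$ be holomorphic on a pseudoconvex domain in $\mathbb C^d$, with $J=\int|f|^2|g|^{-2d-4}<\infty$. Then $f=\sum a_jg_j$ with holomorphic $a_j$ and $\int|a|^2|g|^{-2d-2}\le(d+1)J$.
* **Cauchy–Fantappiè [20, Chapter IV].** Let $w$ lie in a bounded domain $\Omega$ with piecewise smooth boundary. Let $h=\sum h_j\,d\zeta_j$ be smooth, with $\sum h_j(\zeta_j-w_j)\ne0$ on $\partial\Omega$. Then
$$c_d\int_{\partial\Omega}\frac{h\wedge(\bar\partial h)^{d-1}}{(\sum h_j(\zeta_j-w_j))^d}=1,$$
where $c_d\in\mathbb C$ depends only on $d$.
* **Pollack–Roy [17].** The sign conditions of $M\ge2$ real polynomials of degree $O(1)$ in $O(1)$ variables have $M^{O(1)}$ connected components in total.

## 3 Factorizations over Rings of Fractions

A *subspace field* $\mathcal G$ is a real rational map from $\mathbb C^d$ to the Grassmannian of $m$-planes in $\mathbb C^{m+n}$. We take its Plücker coordinates to be coprime real polynomials, always of degree $O(1)$, and denote their common zero set by $W$. It has codimension at least two. For the graph of a plant, $W=W(P)$.

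A nonzero real polynomial $q$ of degree $O(1)$ *trivializes* $\mathcal G$ if there is $S\in GL_{m+n}(\mathbb R[z,1/q])$ such that:

* the first $m$ columns of $S$ span $\mathcal G$;
* $q^aS$ and $q^aS^{-1}$ are polynomial matrices of degree $O(1)$, for some $1\le a=O(1)$.

Such a $q$ vanishes on $W$.

**Proposition 3.1.** *Let $V\supset W$ be a proper algebraic subset of $\mathbb C^d$, defined over $\mathbb R$, of degree $O(1)$. There are $O(1)$ trivializing polynomials $q$ that vanish on $V$ and satisfy*
$$\max_q\operatorname{dist}(x,Z(q))\ge c\operatorname{dist}(x,V)\qquad(x\in\mathbb C^d).$$

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Let $q_1$ be a real equation of the hypersurface part of $V$. Let $V_2$ be the union of $W$ and the other components.

For given $x$, the cone $\mathbb C\cdot(V_2-x)$ lies in the zero set of a normalized homogeneous polynomial of degree $O(1)$. This polynomial has modulus at least $c$ at some point $e$ of a fixed grid $\{1,\dots,C\}^d$. If $\pi$ is the projection along $e$ onto $\{z_d=0\}$, it follows that
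$$|\pi(v-x)|\ge c|v-x|\qquad(v\in V_2).$$
For every $e$ in the grid, the Zariski closure $V'$ of $\pi(V_2)$ is a proper subset of that hyperplane. It contains the singular set of the restriction of $\mathcal G$. Apply the induction hypothesis to this restriction and $V'$, obtaining polynomials $q'$. The polynomials $q_1\cdot(q'\circ\pi)$ vanish on $V$ and satisfy the distance inequality.

It remains to show that they trivialize $\mathcal G$. Write $z=z'+te$. Over $\mathbb R[z',1/q'][t]$, the Plücker coordinates generate the unit ideal, so $\mathcal G$ defines a direct summand. By Lindel's theorem, this summand and its complement are extended. Hence an invertible matrix over this ring carries $\mathcal G(z')$ to $\mathcal G(z'+te)$.

This argument is valid over every real closed field. Its hypothesis is first-order in the coefficients. So is the existence of the matrix and its inverse with prescribed bounds on degree and pole order. The compactness theorem of first-order logic therefore makes these bounds uniform. ∎

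From now on we use one exponent $a$ for all trivializing polynomials, and put $\ell=2a+1$. Define the polynomial
$$\eta_q(x,\lambda,v)=q\bigl(x+\lambda q(x)^\ell v\bigr)/q(x).$$
It equals $1$ wherever $q(x)=0$. Write $|\cdot|_\infty$ for the supremum on $\overline{\mathbb D}^d$.

**Definition 3.1.** Let $t,t'\in\mathcal A$ satisfy $|t|_\infty,|t'|_\infty<1+\varepsilon$. They form a *step of degree $\nu\ge1$* if
$$t'=t+\lambda\,q(tz)^\ell,$$
where $q$ is trivializing, $\lambda\in\mathcal A$, both $t$ and $\lambda$ have degree at most $\nu$, and $\eta_q(tz,\lambda,z)$ is a unit of $\mathcal A$.

**Lemma 3.2.** *Suppose that $W$ misses $(1+\varepsilon)\mathbb D^d$. For a step of degree $\nu$, some $U\in GL_{m+n}(\mathcal A)$ of degree $O(\nu)$ satisfies $U(z)\mathcal G(t(z)z)=\mathcal G(t'(z)z)$ on $\overline{\mathbb D}^d$.*

*Proof.* We clear denominators as in [19]. Put $x'=x+\lambda q(x)^\ell v$ and $S_\pm=q^aS^{\pm1}$. Then
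$$S(x')S(x)^{-1}=\eta_q^{-a}\,q(x)^{-2a}S_+(x')S_-(x).$$
Since $S_+(x')\equiv S_+(x)$ modulo $q(x)^\ell$, this is a polynomial matrix divided by $\eta_q^a$. The same holds for its inverse. It carries $\mathcal G(x)$ to $\mathcal G(x')$ when $q(x)\eta_q\ne0$. By continuity it does so whenever $\eta_q\ne0$ and $x,x'\notin W$. Substitute $x=tz$ and $v=z$. ∎

## 4 A Bounded Rational Partition of Unity

We first prove a lemma on real polynomials. We use it to approximate certain convolutions by rational functions, and then write a partition of unity as a sum of such convolutions.

### 4.1 Real Cells

The next lemma is modelled on Lipschitz cell decompositions [13] and on the complex cells of Binyamini and Novikov [3]. It uses the following terms, for a connected open set $B$, a holomorphic map $u:B\to\mathbb C^r$ with $r\le d$, and parameters $\rho,\omega$.

* A holomorphic function on $B$ is *small* if it is bounded by $\rho^{-O(1)}\omega$.
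* A function is *tame* if it equals $\Phi(\xi,\bar\xi)$, where $\xi$ is a vector of $O(1)$ small functions and $\Phi$ is holomorphic and bounded by $\rho^{-O(1)}$ on the unit polydisc.
* $\mathcal M$ is the set of sums $\sum_ja_j\operatorname{Im}u_j$ with tame $a_j$.
* For a set $\mathcal L$ of polynomials $\Lambda(x,T)$, an *$\mathcal L$-root* is a holomorphic $v$ on $B$ with $\Lambda(u,v)=0$ for some $\Lambda\in\mathcal L$.

**Lemma 4.1.** *Let $\mathcal P\subset\mathbb Q[x_1,\dots,x_r]$ consist of $O(1)$ polynomials of degree $O(1)$ and bit length $O(L)$. There is a set $\mathcal L\subset\mathbb Q[x,T]$, with the same kinds of bounds and monic in $T$, that has the following property.*

*Let $0<\rho\le1/2$ and $0<\omega\le\rho^C$. If all $\mathcal L$-roots are $\omega$-steady on $B$, then one of the following holds.*

**(N)** $1\in\mathcal M$.

**(R)** *For some $k\le r$ there are holomorphic maps $\gamma:\mathbb D^k\to\mathbb C^r$, real at real points, and $\zeta:B\to\frac12\mathbb D^k$, and numbers $s_l>0$, such that:*

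* *(a) $|u-\gamma\circ\zeta|\le\rho$, and the coordinates of $\gamma\circ\zeta$ are $\mathcal L$-roots;*
* *(b) $f\circ\gamma$ is $\rho$-constant for every $f\in\mathcal P$;*
* *(c) $|\partial_l\gamma|\le s_l$, $\ s_l\operatorname{Im}\zeta_l\in\mathcal M$, and $\zeta_l$ differs from a constant by a small function.*

*Proof.* We use induction on $r$. For $r=0$, (R) holds.

Let $Q$ be $x_1$ times the product of the nonzero members of $\mathcal P$. After a linear change with bounded integer entries, every monomial of degree $\deg Q$ occurs in $Q$. This change affects only constants. The product $\widehat Q$ of all nonzero partial derivatives of $Q$, of all orders, then has constant leading coefficient in each variable.

*Projection.* For each $j$, write $x=(x',x_j)$ and let $\theta_1,\theta_2,\dots$ be the roots of $\widehat Q(x',\cdot)$, with multiplicity. Consider the expressions
$$\theta_p-\theta_{p'},\qquad S\bigl(x',(\theta_p+\theta_{p'})/2\bigr), \tag{3}$$
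where $S$ is a partial derivative, of any order, of $Q$ or of a member of $\mathcal P$. For each expression, form $\prod_{p,p'}(T-\text{expression})$. Let $\mathcal P_j\subset\mathbb Q[x']$ consist of the coefficients of these polynomials.

Apply the induction hypothesis to each $\mathcal P_j$, with $\rho'$ equal to a sufficiently large fixed power of $\rho$. If (N) occurs, we are done. Otherwise we have $\gamma^j,\zeta^j$ for every $j$.

Over $\gamma^j$, the number of pairs of equal roots is constant, because the coefficients just formed are zero-free or identically zero. So no root splits, and all roots are holomorphic on $\mathbb D^k$. By Lemma 2.1(3), the expressions (3) are $\rho_1$-constant there, where $\rho_1=c\rho$ with $c$ small.

If $\theta$ is a root, so is $\theta^*(\zeta)=\overline{\theta(\bar\zeta)}$. Put
$$\mu=\frac{\theta+\theta^*}2,\qquad \nu=\frac{\theta-\theta^*}{2i},\qquad v=u_j-\mu\circ\zeta^j .$$
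By (a) and resultants, the functions $v$, $\mu\circ\zeta^j$ and $u_j$ satisfy monic equations from a list depending only on $\mathcal P$. So do the linear combinations needed to undo the coordinate change. These equations and the inductive lists form $\mathcal L$.

*Choice of a root.* Fix a point of $B$, and mark values there by the subscript $0$. Put
$$b=\max\bigl(\rho/(8C_1),\operatorname{dist}(u_0,Z(Q))\bigr).$$
For a suitable constant $C_1$, there are an index $j$ and a partial derivative $S$ of $Q$ with the following property. Whenever $|x'-u_0'|\le b/C_1$, the polynomial $S(x',\cdot)$ has a zero within $C_1b$ of $u_{0j}$ at which
$$0<|\nabla S|\le C_1|\partial_jS|.$$
Indeed, after normalization, $Q(u_0+b\,\cdot)$ belongs to the compact set of normalized polynomials of degree at most $\deg Q$ having a zero in the closed unit ball. Each such polynomial has a nonconstant affine partial derivative. The implicit function theorem gives the property in a neighbourhood of that polynomial, and compactness gives $C_1$.

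Take $x'=\gamma^j(\zeta_0^j)$, let $\theta$ be the resulting root, and write $\zeta=\zeta^j$. By (3), $S(\gamma^j,\theta)\equiv0$, and the gradient inequality persists on $\mathbb D^k$ with a larger constant. Differentiation gives $|\partial_l\theta|\le Cs_l$, and hence $|\partial_l\mu|\le Cs_l$. Since
$$\operatorname{Im}\mu(\zeta)=\sum_l\operatorname{Im}\zeta_l\int_0^1\partial_l\mu\bigl(\bar\zeta+t(\zeta-\bar\zeta)\bigr)\,dt,$$
we obtain $\operatorname{Im}v\in\mathcal M$.

*Case 1: $|v_0|\le\rho/4$.* Then (R) holds with $\gamma=(\gamma^j,\mu)$, after multiplying the $s_l$ by a constant.

*Case 2: $|v_0|>\rho/4$ and $|\operatorname{Im}v_0|\ge\rho_1|v_0|$.* The function $2(v-v_0)/|\operatorname{Im}v_0|$ is small. Thus $1/\operatorname{Im}v$ is tame, and (N) holds.

*Case 3: $|v_0|>\rho/4$ and $|\operatorname{Im}v_0|<\rho_1|v_0|$.* We have $|v_0-i\nu(\zeta_0)|\le C_1b$. Also $|\operatorname{Im}\nu(\zeta_0)|\le\rho_1|\nu(\zeta_0)|$, because $\nu(0)$ is real. Taking real parts gives $|v_0|\le2C_1b$. Consequently
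$$\operatorname{dist}(u_0,Z(Q))=b\ge|v_0|/(2C_1).$$
Put
$$s_{k+1}=4\rho_1|v_0|,\qquad\zeta_{k+1}=\frac{v-\operatorname{Re}v_0}{s_{k+1}},\qquad\gamma=\bigl(\gamma^j,\ \mu+\operatorname{Re}v_0+s_{k+1}\zeta_{k+1}\bigr).$$
Properties (a) and (c) follow as in Case 1. For (b), expand a nonzero $f\in\mathcal P$ as
$$f\circ\gamma=\sum_p\frac{\partial_j^pf(\gamma^j,\mu)}{p!}\,(\operatorname{Re}v_0+s_{k+1}\zeta_{k+1})^p .$$
The coefficients are $\rho_1$-constant. By Lemma 2.1(2), the $p$-th is $O(|f(u_0)||v_0|^{-p})$. The bracket equals $v_0(1+O(\rho_1))$. Hence
$$f\circ\gamma=f(u_0)\bigl(1+O(\rho_1+\rho'/\rho)\bigr),$$
which proves (b). ∎

### 4.2 Approximation of a Convolution

Put
$$H=L^3,\qquad\mathcal E(b)=(1+|b|^2/H^2)^{-L^2/4},\qquad\mathcal K(r)=\{w:|w_j|\le r,\ \operatorname{Im}w_j\ge1/r\}.$$
Note that $\mathcal E(b)$ is negligible for $|b|\ge H$.

**Lemma 4.2.** *Let $Q$ be a normalized real polynomial of degree $O(1)$ without zeros in a tube $|\operatorname{Im}x|<c$. Let $A(x,b)$ be a polynomial of degree $O(1)$ in $x$, whose coefficients are holomorphic and bounded by $R^{O(1)}\mathcal E(b)$ on $\{\operatorname{Im}b_j>-1/2\text{ for all }j\}$. Let $R_1=R^{O(1)}$. Then*
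$$F(w)=\int_{\mathbb R^d}\frac{A(x,w-x)}{Q(x)}\,dx$$
*differs negligibly on $\mathcal K(R_1)$ from a rational function of degree $L^{O(1)}$ without poles in $\mathbb H^d$.*

*Proof.* Let $\Omega=4R_1\mathbb D^d$ and $\tau=1/(10dH)$.

*Step 1: relations.* A *relation* on a connected open set $B\subset3\Omega$ is an identity
$$b_0+\sum_{j=1}^db_j\operatorname{Im}w_j=0,\qquad b_j=\beta_j+\sum_{(\alpha,\alpha')\ne0}c^j_{\alpha\alpha'}\xi^\alpha\bar\xi^{\alpha'}. \tag{4}$$
Here $\xi$ consists of at most $m_0$ holomorphic functions bounded by $1/2$, the $\beta_j$ are real, each array $c^j$ is Hermitian, and $\sum|c^j_{\alpha\alpha'}|\le\tau$. The constant $m_0$ is large enough to accommodate alternative (N) below.

Let $\Sigma(B)$ be the set of probability vectors $p\in\mathbb R^{d+1}$ with $|\beta\cdot p|\le2\tau$ for every relation on $B$. This set is compact and convex, and it increases with $B$. If $w\in B\cap\mathbb H^d$, it contains the vector proportional to $(1,\operatorname{Im}w)$.

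*Step 2: pieces.* Approximate $Q$ within $R^{-C}$, for large $C$, by a polynomial $Q'$ with rational coefficients of bit length $O(L)$. Apply Lemma 4.1 to the coordinates and all derivatives of $Q'$, with $\rho=H^{-C}$. Let $K=L^{O(1)}$ bound its constants $\rho^{-O(1)}$.

Choose a $(c/K)$-net of $L^{O(1)}$ points $y^0$ in $\{y\ge0,\ |y|\le H\}$. Call $B$ a *piece* if the coefficients of all the polynomials $\Lambda(w-iy^0,T)$, $\Lambda\in\mathcal L$, are $L^{-C'}$-steady on $B$. By Lemma 2.1(3), taking $C'$ large makes Lemma 4.1 applicable to $u=w-iy^0$, with $\omega$ any sufficiently small fixed power of $1/L$.

We claim that if $B$ is a piece and $p\in\Sigma(B)$ is proportional to $(1,y)$ with $|y|\le H$, then
$$\operatorname{dist}(w-x-iy,Z(Q))\ge c\qquad(w\in B,\ x\in[-H,H]^d). \tag{5}$$

Take the nearest net point $y^0$. Alternative (N) would give $1=\sum a_j(\operatorname{Im}w_j-y_j^0)$ with real tame $a_j$. For small $\omega$, after rescaling $\xi$, this is a relation. It satisfies $\beta\cdot(1,y)\ge1/2$, contrary to $p\in\Sigma(B)$.

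Thus (R) holds. The point $x^0=\gamma(0)$ is real and has modulus $O(R_1+H)$. By (a), (b) and the choice of $Q'$,
$$\|Q(w-iy^0+\cdot)-Q(x^0+\cdot)\|\le C\rho\|Q(x^0+\cdot)\|.$$
On a smaller tube, and for $|b|\le2dH$, Lemma 2.1(1) gives $|Q(x^0+b)|\ge H^{-O(1)}\|Q(x^0+\cdot)\|$. Our choice of $\rho$ now yields (5).

*Step 3: local approximants.* For $p$ as in (5), define on $B$
$$f_p(w)=\int_{[-H,H]^d}\frac{A(w-x-iy,\ x+iy)}{Q(w-x-iy)}\,dx .$$
For all other $p\in\Sigma(B)$, put $f_p=0$. These functions are holomorphic and bounded by $R^{O(1)}$.

The integrand is holomorphic in $x+iy$. So the derivatives of the integral with respect to $y$ are boundary terms, and are negligible. The integral itself is negligible when $|y|=H$. By convexity of $\Sigma(B)$, any two functions $f_p$ differ negligibly. Taking $p$ proportional to $(1,\operatorname{Im}w)$ shows that they differ negligibly from $F$ on $B\cap\mathbb H^d$.

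The definition of a piece involves $L^{O(1)}$ polynomials. On $3\Omega$, their values and gradients are bounded by $R^{O(1)}$. Subdivide their range by $L^{O(1)}$ geometrically spaced circles and lines through the origin, and apply the Pollack–Roy bound. This partitions $2\Omega$ into $L^{O(1)}$ connected sets. We choose the subdivision so that their $R^{-C}$-neighbourhoods $B_i$ are pieces, and so is the union of any two that meet.

Call $B_i$ *exterior* if $\Sigma(B_i)$ is empty. Exterior pieces miss $\mathbb H^d$. Put $f_i=0$ on them, and put $f_i=f_p$ for some $p\in\Sigma(B_i)$ on the others. If two non-exterior pieces meet, both chosen vectors belong to $\Sigma(B_i\cup B_{i'})$, so $f_i-f_{i'}$ is negligible.

Mollifying the partition gives a partition of unity $\vartheta_i$ on $\Omega$ with gradients $R^{O(1)}$. For $f=\sum\vartheta_if_i$ we obtain:

* $f$ and $\bar\partial f$ are bounded by $R^{O(1)}$;
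* $f-F$ is negligible on $\Omega\cap\mathbb H^d$;
* $\bar\partial f$ is negligible off the exterior pieces.

*Step 4: a denominator.* We multiply by the Szegő kernel to gain positivity (cf. [7]), and then use a lurking contraction [1, 9].

Let $B$ be exterior. By Helly's theorem, at most $d+1$ relations already have no common admissible $p$. By the minimax theorem, a convex combination of them and their negatives gives an identity (4), in $O(1)$ variables $\xi$, with every $\beta_j\ge2\tau$.

Let $e(\xi)=(\xi^\alpha)_\alpha\in\ell^2$. The backward shifts $S_i$ satisfy $S_ie=\xi_ie$. The self-adjoint operator
$$G_j=\beta_j+\sum c^j_{\alpha\alpha'}S^{*\alpha'}S^\alpha$$
lies between $\beta_j/2$ and $3\beta_j/2$. Put $v_j=G_j^{1/2}e(\xi)$, $v=(v_1,\dots,v_d)$ and $Z=\bigoplus w_jI$.

Polarize (4) and multiply it by $\langle e(\xi(w)),e(\xi(w'))\rangle$. This shows that the Gram kernel of $(Z-i)v$ equals that of $(Z+i)v$ plus four times that of $v_0$. Hence a contraction $T$ satisfies
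$$T(Z-i)v=(Z+i)v\quad\text{on }B.$$
Compress $T$ to the direct sum of the spaces $G_j^{1/2}\operatorname{span}\{e_\alpha:\max_i\alpha_i\le L^2\}$, where the $e_\alpha$ are the coordinate vectors. This space has dimension $L^{O(1)}$, and it contains $v(w)$ up to negligible relative error.

Taking the direct sum over all exterior pieces, we obtain a pencil
$$\Delta(w)=(Z+i)-T(Z-i),\qquad\|T\|\le1,$$
of size $L^{O(1)}$. (If there is no exterior piece, take $\Delta=1$.) Its least singular value is negligible on every exterior piece. On the other hand,
$$|\Delta x|\ge|(Z+i)x|-|(Z-i)x|.$$
So $\Delta$ is invertible on $\mathbb H^d$, with $\|\Delta^{-1}\|\le R^{O(1)}$ on $\mathcal K(2R_1)$.

*Step 5: a numerator.* Put $s=\det\Delta$ and $\varphi=\log(|s|^2+\|\operatorname{adj}\Delta\|_{\mathrm{HS}}^2)$. By Steps 3 and 4,
$$\int_\Omega|s\,\bar\partial f|^2e^{-\varphi}=\int_\Omega\frac{|\bar\partial f|^2}{1+\|\Delta^{-1}\|_{\mathrm{HS}}^2}$$
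is negligible. Hörmander's theorem gives a holomorphic $g$ on $\Omega$ for which $\int|g-sf|^2e^{-\varphi}$ is negligible. Thus $g/s-F$ has negligible $L^2$ norm on $\mathcal K(2R_1)$. Being holomorphic, it is uniformly negligible on $\mathcal K(R_1)$.

Finally, $\|g\|_{L^2(\Omega)}$ and $\sup_{\mathcal K(R_1)}|1/s|$ are at most $\exp(L^{O(1)})$. We may therefore replace $g$ by its Taylor polynomial of degree $L^{O(1)}$. ∎

### 4.3 The Partition of Unity

**Proposition 4.3.** *For each $\sigma\in(0,\infty)^d$, let $\mathcal Q_\sigma$ be a set of $O(1)$ normalized polynomials in $w$ of degree $O(1)$. Suppose that, in the coordinates $u_j=w_j/\sigma_j-i$, every real point is at distance at least $c$ from the zero set of some member of $\mathcal Q_\sigma$.*

*Then there are $L^{O(1)}$ polynomials $q_l\in\bigcup_\sigma\mathcal Q_\sigma$, and rational functions $\lambda_l$ of degree $L^{O(1)}$ without poles on $\mathcal K(R)$, such that on $\mathcal K(R)$*
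$$\sum_l\lambda_lq_l=1,\qquad|\lambda_lq_l|\le L^{O(1)},\qquad|\lambda_l|\le R^{O(1)}.$$

*Proof.* We use a weighted integral formula of Berndtsson–Andersson type [2].

*Local solutions.* Fix $\sigma$, and regard each $q\in\mathcal Q_\sigma$ as a polynomial in $u$. Put
$$J_q=\sum_\alpha\partial^\alpha q\,\partial^\alpha\bar q,\qquad G=\sum_q\frac{q\bar q}{J_q},\qquad a_{\sigma,q}=\frac{\bar q}{J_qG},\qquad Q_\sigma=G\prod_qJ_q .$$
Then $\sum_qa_{\sigma,q}q=1$, and the polynomial $Q_\sigma$ is a common denominator.

For real $x$ and $|u-x|\le1$, all derivatives of $q$ and $\bar q$ at $u$ are $O(J_q(x)^{1/2})$. Also $G(x)\ge c$ by Lemma 2.1(2). Hence, on a tube $|\operatorname{Im}u|\le c$, the polynomial $Q_\sigma$ is zero-free and all products $a_{\sigma,q}\partial^\alpha q$ are bounded by $C$.

Take a geometric grid of vectors $\sigma$ and a smooth partition of unity $\beta_\sigma(y)$ on $(0,\infty)^d$. We require bounded overlap, bounded derivatives $y_j\partial\beta_\sigma/\partial y_j$, and support in $|y/\sigma-1|\le c'$. Choose $c'$ so small that the tube $|\operatorname{Im}u|\le2c'$ for $\sigma$ lies in the tubes above for all neighbouring grid points.

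*The formula.* For $\zeta=x+iy\in\mathbb H^d$, put $T=(w-\zeta)/y$ and
$$g=\sum_{\sigma,q}\beta_\sigma(y)a_{\sigma,q}(\zeta)q(w),\qquad g_1=\prod_j\frac{w_j+iR}{\zeta_j+iR},\qquad e=\prod_j\Bigl(1-\frac{iT_j}{L^2}\Bigr)^{-L^2}.$$
Both $g$ and $g_1$ are polynomials in $T$ of degree $O(1)$ with constant term $1$. Their coefficients are bounded, and so are the derivatives $y_j\partial/\partial\bar\zeta_j$ of these coefficients. When all $\operatorname{Im}T_j\ge-3$, we have
$$|e|\le C(1+|T|^2/L^4)^{-L^2/2}.$$
Let $\Phi=gg_1e$, regarded as a function of $\zeta$ and $T$, and let
$$h=\sum_j\frac{\Phi(T_1,\dots,T_j,0,\dots,0)-\Phi(T_1,\dots,T_{j-1},0,\dots,0)}{y_jT_j}\,d\zeta_j .$$
Then $\sum h_j(\zeta_j-w_j)=1-\Phi$. In the metric $\sum|d\zeta_j|^2/y_j^2$, both $h$ and $\bar\partial h$ are bounded by $C(1+|T|)^C$.

Contract the identity $h\wedge(\bar\partial h)^d=0$ with $\sum(\zeta_j-w_j)\partial/\partial\zeta_j$. This gives
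$$\bar\partial\bigl[(1+d\cdot\Phi)\,h\wedge(\bar\partial h)^{d-1}\bigr]=(d+1)\Phi\,(\bar\partial h)^d .$$

Let $w\in\mathcal K(R)$ and $\Omega=\{\zeta:R^{-2}<y_j<R^2\}$. On a face $y_j=R^2$ we have $|g_1|\le C/R$. On a face $y_j=R^{-2}$ we have $|T|\ge R-1$. Therefore
$$|\Phi|\le CR^{-1}(1+|T|)^C|e|\quad\text{on }\partial\Omega.$$
For fixed $y$, the integral of $(1+|T|)^C|e|$ against $\prod dx_j/y_j$ is $L^{O(1)}$. Each integral of $dy_j/y_j$ is $O(L)$.

Now use $(1-\Phi)^{-d}=1+d\cdot\Phi+O(|\Phi|^2)$ in the Cauchy–Fantappiè formula, and apply Stokes' theorem. The decay of $e$ justifies exhausting $\Omega$ by bounded boxes. We obtain
$$\sum_{\sigma,q}q(w)F_{\sigma,q}(w)=1+O(L^{O(1)}/R), \tag{6}$$
where
$$F_{\sigma,q}=(d+1)c_d\int_\Omega\beta_\sigma\,a_{\sigma,q}\,g_1e\,(\bar\partial h)^d .$$
Only $O(L^d)$ terms occur. The same estimates give $|qF_{\sigma,q}|\le L^{O(1)}$ and $|F_{\sigma,q}|\le R^{O(1)}$.

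*Approximation.* Fix $\sigma$ and $y\in\operatorname{supp}\beta_\sigma$. Put $u=u(\zeta)$ and $b=w/\sigma-u$, so that $T_j=\sigma_j(b_j-i)/y_j$. The integrand of $F_{\sigma,q}$ has the form $A_y(u,b)/Q(u)$. Here $Q$ is the normalized product of bounded powers of the neighbouring $Q_{\sigma'}$, the factors $\zeta_j+iR$, and their conjugates as polynomials in $u$. It does not depend on $y$.

The bounds above hold for independent $u$ in the tube and $T$ with $\operatorname{Im}T_j\ge-2$. So $A_y$ and $Q$ satisfy the hypotheses of Lemma 4.2. Shift the $u$-contour to $\mathbb R^d$, and then integrate over $y$. This puts $F_{\sigma,q}$ in the form of that lemma, in the variable $w/\sigma$.

Replace each $F_{\sigma,q}$ by its rational approximant, and divide by the resulting left side of (6). ∎

## 5 Doubly Coprime Factorizations

Throughout this section, $\mathcal G$ is a subspace field whose singular set $W$ misses $(1+\varepsilon)\mathbb D^d$, and $r=1+\varepsilon/2$. We will join the constant functions $0$ and $1$ by steps. We first treat two nearby functions and then the general case. Each needs a Bézout identity.

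**Lemma 5.1.** *There are normalized trivializing polynomials $q_1,\dots,q_J$ and $p_1,\dots,p_k$, with $J=L^{O(1)}$ and $k=O(1)$, and identities*
$$\sum_l\chi_l=1,\quad\chi_l=\lambda_lq_l^{\ell'},\qquad\qquad\sum_j\mu_jp_j^\ell=1,$$
*where $\ell\le\ell'=O(1)$. The functions $\lambda_l,\mu_j$ are real rational functions of degree $L^{O(1)}$. On $r\overline{\mathbb D}^d$ they have no poles, and $|\chi_l|\le L^{O(1)}$ and $|\mu_j|\le R^{O(1)}$.*

*Proof.* Take the $p_j$ from Proposition 3.1 with $V=W$.

Put $x_j=(1+\varepsilon+z_j)/(1+\varepsilon-z_j)$ and $w=ix$. This maps $(1+\varepsilon)\mathbb D^d$ onto $\mathbb H^d$, and $r\overline{\mathbb D}^d$ into $\mathcal K(R)$. For each $\sigma$, apply Proposition 3.1 in the coordinates $x/\sigma$. There, the plane $\operatorname{Re}(x/\sigma)=(1,\dots,1)$ is at distance at least $1$ from the singular set. Hence the $\ell'$-th powers of the resulting polynomials satisfy the hypothesis of Proposition 4.3, for any fixed $\ell'$.

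Return to $z$, replacing $q$ by $q(x(z))\prod_j(1+\varepsilon-z_j)^{1+\deg q}$ and normalizing. Replace each $\lambda_l$ by $(\lambda_l+\bar\lambda_l)/2$. This gives the first identity, with $|\lambda_l|\le R^{O(1)}$.

On $3\mathbb D^d$, put $b=\min(1,\operatorname{dist}(z,W))$. Then $|q_l|\le Cb$, while $\max_j|p_j|\ge cb^C$ by Lemma 2.1(1). For sufficiently large fixed $\ell'$, Skoda's theorem therefore gives
$$q_l^{\ell'}=\sum_ja_{lj}p_j^\ell,$$
with $a_{lj}$ holomorphic and bounded by $C$ on $2\mathbb D^d$. We may take their Taylor coefficients to be real. Truncate them at degree $L^2$ and substitute in the first identity. The resulting sum is negligibly close to $1$ on $r\overline{\mathbb D}^d$, and division by it gives the second identity. ∎

### 5.1 The Case of Nearby Functions

The next lemma removes approximation errors exactly. Because of it, we never need bounds on the coefficients of the local trivializations.

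**Lemma 5.2.** *Let $t,t'\in\mathcal A$ have degree $L^{O(1)}$, with $|t'|_\infty\le r$ and $|t-t'|_\infty$ negligible. Then $t$ is joined to $t'$ by $k$ steps of degree $L^{O(1)}$.*

*Proof.* Put $\pi_j=p_j(t'z)$. By Lemma 5.1,
$$t-t'=\sum_{j\le i}h_j\pi_j^\ell \tag{7}$$
with $i=k$ and negligible $h_j\in\mathcal A$. We show that one step lowers $i$.

Put $f=\sum_{j<i}h_j\pi_j^\ell$. Write $p_i(tz)=\pi_i+(t-t')g$, where $g$ is a polynomial in $t,t',z$ and $|g|_\infty\le C$. Then
$$p_i(tz)=\pi_iu+gf,\qquad u=1+gh_i\pi_i^{\ell-1},$$
and $u$ is a unit. Thus $p_i(tz)^\ell=\pi_i^\ell u^\ell+fg'$ with $g'\in\mathcal A$ and $|g'|_\infty\le C$. Set
$$t^+=t-h_iu^{-\ell}p_i(tz)^\ell .$$
This is a step, since its coefficient $h_iu^{-\ell}$ is negligible. Moreover,
$$t^+-t'=f\,(1-h_iu^{-\ell}g'),$$
which has the form (7) with $i-1$ in place of $i$. Each of the $k=O(1)$ repetitions multiplies degrees and error bounds by a constant. ∎

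### 5.2 The General Case

**Theorem 5.3.** *For all $d,m,n,\delta$ there are constants $C,\kappa$ with the following property. Let $0<\varepsilon\le1/2$. Let $\mathcal G$ be a subspace field whose Plücker coordinates have degree at most $\delta$ and no common zero in $(1+\varepsilon)\mathbb D^d$. Then there is $U\in GL_{m+n}(\mathcal A)$ whose first $m$ columns span $\mathcal G$, with*
$$\deg U,\ \deg U^{-1}\le C\log^\kappa(1/\varepsilon).$$

*Proof.* Put $\Gamma=\sum_l\sup_{r\overline{\mathbb D}^d}|\chi_l|$, so that $1\le\Gamma\le L^{O(1)}$. Fix $t_0\in[0,1]$, and put
$$b=r-t_0,\qquad\theta_0=c_0b/\Gamma^2,$$
with $c_0$ a small constant. We claim that, for $0\le\theta\le\theta_0$, the constants $t_0$ and $t_0+\theta$ are joined by $L^{O(1)}$ steps of degree $L^{O(1)}$.

*A holomorphic chain.* For $z\in\overline{\mathbb D}^d$ and $|\tau|\le b/(4\Gamma)$, define
$$t_l=t_{l-1}+\tau\chi_l(t_{l-1}z),\qquad l=1,\dots,J. \tag{8}$$
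Then $|t_l-t_0|\le b/4$. Since $\sum\chi_l=1$, Cauchy's inequalities give
$$t_J-t_0=\tau+O(\Gamma^2|\tau|^2/b).$$
By Rouché's theorem, the equation $t_J=t_0+\theta$ has a solution $\tau(\theta,z)$, holomorphic for $|\theta|\le2\theta_0$, with $|\tau|\le2|\theta|$.

*Rational approximation.* Let $s$ be a common denominator of the $\chi_l$, of degree $L^{O(1)}$ and zero-free on $r\overline{\mathbb D}^d$. The derivative $\partial_t^i\chi_l(tz)$ at $t=t_0$ is a polynomial of degree $(i+1)L^{O(1)}$ divided by $s(t_0z)^{i+1}$. Give it weight $i+1$.

By induction in (8), the coefficient of $\tau^\nu$ in $t_l$ is a polynomial of weight at most $2\nu-1$ in these derivatives. The linear coefficient of $t_J$ is $1$. So after inversion and substitution, the coefficients of $\theta^\nu$ in $\tau$ and $t_l$ have weight $O(\nu)$.

Truncate these series at order $L^2$, and evaluate them at the given $\theta$. We obtain $\tilde\tau,\tilde t_l\in\mathcal A$ of degree $L^{O(1)}$, negligibly close to $\tau,t_l$. They satisfy $\tilde t_0=t_0$ and $\tilde t_J=t_0+\theta$.

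*Exact steps.* Put
$$t_l^*=\tilde t_{l-1}+\tilde\tau\chi_l(\tilde t_{l-1}z).$$
To see that $(\tilde t_{l-1},t_l^*)$ is a step, we check the unit condition. Fix $z$ and write $t=\tilde t_{l-1}(z)$, so that $|t-t_0|\le b/3$. If $q_l(tz)=0$, then $\eta_{q_l}=1$. Otherwise
$$\eta_{q_l}=\prod_\alpha\Bigl(1+\frac{\tilde\tau\,\chi_l(tz)}{t-\alpha}\Bigr),$$
where $\alpha$ runs over the $O(1)$ roots of $\alpha\mapsto q_l(\alpha z)$.

For each root, $|\chi_l(tz)/(t-\alpha)|\le3\Gamma/b$. This is immediate if $|t-\alpha|\ge b/3$. If $|t-\alpha|<b/3$, it follows from $\chi_l(\alpha z)=0$ and Cauchy's estimate. For small $c_0$, every factor is therefore nonzero.

Finally, $t_l^*-\tilde t_l$ is negligible, so Lemma 5.2 joins $t_l^*$ to $\tilde t_l$. This proves the claim.

*Conclusion.* An application with $\theta=\theta_0$ multiplies $r-t_0$ by $1-c_0/\Gamma^2$. Hence $O(\Gamma^2L)$ applications lead from $0$ to $1$. Multiply the $L^{O(1)}$ matrices supplied by Lemma 3.2. The product and its inverse have degree $L^{O(1)}$, and the product carries $\mathcal G(0)$ to $\mathcal G(z)$. Multiply it on the right by an invertible real matrix whose first $m$ columns span $\mathcal G(0)$. ∎

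**Corollary 5.4.** *For all $d,m,n,\delta$ there are constants $C,\kappa$ with the following property. Every $n\times m$ real rational plant in $d$ variables, of degree at most $\delta$ and margin at least $\varepsilon\in(0,1/2]$, has a doubly coprime factorization (1) in which all eight matrices have degree at most $C\log^\kappa(1/\varepsilon)$.*

*Thus (2) parameterizes all its stabilizing controllers with $mn$ parameters and coefficients of that degree. If the plant is causal, one can also require $X(0)=I$ and $Y(0)=0$, so that the controller $YX^{-1}$ is strictly causal.*

*Proof.* Apply Theorem 5.3 to the graph of $P$, and partition $U$ and $U^{-1}$ as in (1). Then $N=PD$ and $\widetilde N=\widetilde DP$. Invertibility of $U$ forces $D$ and $\widetilde D$ to be nonsingular. For a causal plant, replace $U$ by
$$U\,U(0)^{-1}\begin{bmatrix}P(0)&I\\I&0\end{bmatrix}.\qquad∎$$

**Corollary 5.5.** *Fix $d,m,n,\delta$. Suppose that a stabilizable plant of this size and degree has integer numerator and denominator coefficients of modulus at most $2^h$, where $h\ge2$. Then it has a doubly coprime factorization of degree $h^{O(1)}$.*

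*Proof.* Having margin at least $\varepsilon$ is a first-order condition on $\varepsilon$ and the coefficients. By quantifier elimination, it is determined by the signs of a fixed finite set of integer polynomials. The largest margin, if finite, is therefore a positive root of a nonzero integer polynomial of degree $O(1)$ and height $2^{O(h)}$. It is at least $2^{-O(h)}$. ∎

## 6 An Example

The dependence on the margin cannot be removed. Let
$$f=(5z_1-4)z_2-z_1(5-4z_1),\qquad g=5-4z_1+3z_3,\qquad P_\varepsilon(z)=\frac fg\Bigl(\frac z{1+\varepsilon}\Bigr).$$

**Proposition 6.1.** *For $0<\varepsilon\le1/2$, the plant $P_\varepsilon$ has margin at least $\varepsilon$, and every doubly coprime factorization of it has degree at least $c\log(1/\varepsilon)$.*

*Proof.* We have
$$|5t-4|^2-|t|^2|5-4t|^2=(1-|t|^2)(|4t-5|^2-9).$$
So $f=g=0$ and $|z_1|,|z_3|<1$ imply $|z_2|>1$. This proves the first assertion.

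Given (1), let $s$ be the product of the denominators of $N,D,\widetilde X,\widetilde Y$, scaled so that $s(0)=1$. Let $\nu=\deg s$. Since $f,g$ are coprime, $N$ and $D$ both vanish at any point of $W(P_\varepsilon)$ where both are regular. The Bézout identity thus shows that $s$ vanishes on $W(P_\varepsilon)$.

For $|t|=1$ and $|t-1|\le1/8$, consider
$$z(t)=\Bigl(t,\ \frac{t(5-4t)}{5t-4},\ \frac{4t-5}3\Bigr).$$
Here $|z_2|=1$ and $|z_3|\le1/2$. The polynomial $\lambda\mapsto s(\lambda z(t))$ has no zero in $\overline{\mathbb D}$ and vanishes at $1+\varepsilon$. Factoring it gives $|s(z(t))|\le2^\nu\varepsilon$. Factoring $s$ in its third variable then gives $|s(t,z_2(t),0)|\le4^\nu\varepsilon$.

Thus the polynomial $(5t-4)^\nu s(t,z_2(t),0)$, of degree at most $2\nu$, is bounded by $36^\nu\varepsilon$ on a fixed arc. Its modulus at $0$ is $4^\nu$. Lagrange interpolation at equally spaced points of the arc yields $1\le C^\nu\varepsilon$. ∎

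## 7 Concluding Remarks and Further Works

For multidimensional plants of fixed size and degree, we have shown that the parameterization with $mn$ parameters needs only polylogarithmic degree in the inverse margin.

The exponent $\kappa$ depends on $d,m,n,\delta$, and we have not computed it. Its best value remains to be determined, as does whether the bound can be made polynomial in $\delta$. Our result bounds degrees only. An efficient algorithm for computing the factors is a further problem.
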